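# Lower Bounds for Non-convex Stochastic Frank-Wolfe on Every Domain via Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded variance and averaged smoothness, the SPIDER-FW method of Yurtsever, Sra & Cevher (2019) reaches Frank-Wolfe gap $\epsilon$ with $O(\epsilon^{-3})$ stochastic gradients. For every compact convex domain, we determine the largest possible improvement factor up to a fixed power. Normalize the diameter, the smoothness constant and the noise level to one, and let $\rho$ be the largest separation of $\lceil 1/\epsilon\rceil$ points in the domain. Every randomized method needs order $\rho^{a}\epsilon^{-3}$ stochastic gradients, even with free projections, where $a$ is a large absolute constant. A method that knows the domain needs only $O((\rho^2+\epsilon^{1/3})\epsilon^{-3})$. Hence SPIDER-FW is optimal exactly when $\rho$ stays bounded away from zero. For sums of $n$ functions, we obtain the tight complexity $\Theta(n+\min\{\sqrt n,\epsilon^{-1}\}\epsilon^{-2})$ on every domain that contains a regular simplex with constant edge length and at least $\epsilon^{-13}$ vertices.

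## 1. Introduction

We consider the expectation and finite-sum problems

$$
\min_{z\in\Omega}\; F(z):=\begin{cases}\mathbb E_\xi f(z,\xi)&\text{(expectation)}\\[2pt] \frac1n\sum_{i=1}^n f_i(z)&\text{(finite-sum)}\end{cases}\tag{1}
$$

- $\Omega\subset\mathbb R^d$ is compact and convex, with diameter $D>0$;
- the functions may be non-convex, and have averaged $L$-Lipschitz gradients;
- in the expectation case, stochastic gradients have variance at most $\sigma^2$.

Yurtsever et al. (2019) solve (1) by combining the Frank-Wolfe (FW) method with the SPIDER estimator. Their method reaches FW-gap $\epsilon$ with $O(\epsilon^{-3})$ stochastic gradients, or with $O(n+\sqrt n\,\epsilon^{-2})$ component gradients. These bounds see the domain only through its diameter.

The same exponents are optimal for unconstrained problems, but that does not settle the question for (1). The unconstrained hard instance behind $\epsilon^{-3}$ has its stationary points at distance of order $\epsilon^{-1/2}$ from the start, so it does not fit in a fixed domain. Moreover, FW is used on particular sets, such as the simplex or the nuclear norm-ball. In high dimension these sets are thin, and restricting a function to them can create stationary points that are easy to find.

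We therefore fix an arbitrary domain and ask how far SPIDER-FW can be improved on it. In the expectation setting, the answer depends on how far apart $LD^2/\epsilon$ points of $\Omega$ can be placed. Our hard instance is built from such a packing and a diameter of $\Omega$. It needs no orthogonal directions and no inscribed ball.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Sections 4 and 5 state the results for expectations and finite sums. Section 6 compares them with known bounds, and Section 7 concludes. The appendices contain the proofs.

**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. A set is $r$-separated if its pairwise distances are at least $r$.

## 2. Related Works

**Non-convex Frank-Wolfe.** Lacoste-Julien (2016) proves the $O(\epsilon^{-2})$ bound with exact gradients, and Reddi et al. (2016) analyze stochastic variants. Recursive estimators lead to the rates above (Yurtsever et al., 2019; see also Shen et al., 2019). Beznosikov et al. (2024) obtain the finite-sum rate with a loopless method, and compare it with the unconstrained lower bound.

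**Lower bounds.** For the gradient norm on $\mathbb R^d$, tight bounds are known with exact gradients (Carmon et al., 2020), for finite sums (Fang et al., 2018; Li et al., 2021), and for expectations (Arjevani et al., 2023). We borrow from Arjevani et al. (2023) and Han et al. (2024) the idea of giving each link of a chain to a rare sample. Appendix D also uses a variant of the chain of Carmon et al. (2020).

The closest result is by Buzaglo & Kornowski (2026). They prove a lower bound of order $\epsilon^{-4}$ for the FW-gap without averaged smoothness, for zero-respecting methods on a domain chosen by their construction. It does not apply under the assumptions of SPIDER-FW.

**Hidden paths.** A hidden path surrounded by a flow back to its start is a classical device (Hirsch et al., 1989; Hubáček & Yogev, 2017). Vavasis (1993) and Bubeck & Mikulincer (2020) use hidden valleys for stationary points on a cube. Our valley must work in an arbitrary convex set, using only descent directions that point to feasible points. Our upper bound adapts the idea of starting local search from the best of many trial points (Aldous, 1983; Vavasis, 1993).

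## 3. Preliminaries

**Solution.** A random $z\in\Omega$ is an $\epsilon$-solution if $\mathbb E\,\mathcal G(z)\le\epsilon$, where
$$\mathcal G(z)=\max_{u\in\Omega}\langle\nabla F(z),z-u\rangle$$
is the FW-gap. We write $\kappa=LD^2/\epsilon$ and assume $\kappa\ge8$ throughout.

**Oracle models.** An *ifo* call returns the value and gradient of a chosen $f_i$ at a chosen point of $\Omega$. An *sfo* call does the same for $f(\cdot,\xi)$, where $\xi$ is a new sample or any earlier one. Methods may be randomized and adaptive. They know $\Omega$, so linear minimizations and projections are free.

**Assumptions.** For all $z,z'\in\Omega$,
$$\mathbb E\|\nabla f(z,\xi)-\nabla f(z',\xi)\|^2\le L^2\|z-z'\|^2 .$$
For finite sums, $\xi$ is a uniform index. For expectations, $\nabla f(z,\xi)$ is also unbiased with variance at most $\sigma^2$.

**Complexity of a domain.** Let $N_{\rm sfo}(\Omega)$ and $N_{\rm ifo}(\Omega)$ be the smallest call budgets with which some method returns an $\epsilon$-solution for every such instance on $\Omega$. Our upper bounds need no bound on the initial suboptimality. Our hard instances all satisfy $\max_\Omega F-\min_\Omega F\le LD^2$.

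**Packing radius.** We define
$$\rho=\frac1D\,\max\Big\{\min_{i\ne j}\|z_i-z_j\|:\ z_1,\dots,z_{\lceil\kappa\rceil}\in\Omega\Big\}.$$
Equally spaced points on a diameter show that $1/\kappa\le\rho\le1$.

## 4. Non-convex Expectation Minimization

### Lower bound

**Theorem 1.** *There is an absolute constant $a$ such that, for every domain $\Omega$ and every $\sigma\ge LD$,*
$$N_{\rm sfo}(\Omega)\gtrsim \frac{\sigma^2D^2}{\epsilon^2}+\rho^{a}\kappa^3 .$$

The proof gives $a=2320$, which we have not tried to reduce.

The hard instance is a valley of small balls, called rooms, joined by thin corridors. Each room has an almost flat floor, and a slope of order $\epsilon$ points to its exit. Only about an $\epsilon^2$ fraction of the samples carries this slope, and there are about $1/\epsilon$ rooms.

Digging a valley normally creates saddle points on its rim. We use the direction of a diameter as a height coordinate, which separates the rim from the floor. The floor slopes forward and the rim slopes backward, and stationary points remain only in the last room.

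### Upper bound

**Theorem 2.** *For every domain $\Omega$ and every $\sigma\ge0$,*
$$N_{\rm sfo}(\Omega)\lesssim \frac{\sigma^2D^2}{\epsilon^2}+(\rho^2+\kappa^{-1/3})\,\kappa^3 .$$

The method is SPIDER-FW with a control variate and a warm start. The warm start uses a net of $\Omega$, so it needs more access to the domain than linear minimization.

**Corollary 1.** *Let $\sigma=LD$. Then*
$$\rho^{a}\lesssim N_{\rm sfo}(\Omega)/\kappa^3\lesssim\rho^{1/3}.$$
*Along any sequence of problems with $\kappa\to\infty$, the order $\kappa^3$ of SPIDER-FW is therefore optimal if and only if $\rho$ stays bounded away from zero. For $d\ge2$, this holds*

1. *on the simplex and the $\ell_1$-ball in $\mathbb R^d$, if and only if $\log d/\log\kappa$ stays bounded away from zero;*
2. *on the Euclidean ball and the cube in $\mathbb R^d$, and on the nuclear norm-ball and the spectrahedron of $d\times d$ matrices, if and only if $d/\log\kappa$ stays bounded away from zero.*

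The corollary extends to any fixed positive ratio $\sigma/(LD)$, with constants depending on that ratio. For $\sigma<LD$, apply Theorem 1 with $\sigma/D$ in place of $L$, for $\epsilon\le\sigma D/8$.

## 5. Non-convex Finite-sum

### General domains

**Theorem 3.** *For every domain $\Omega$ and every $n\ge1$,*
$$n+\rho^a\kappa\min\{n,\kappa^2\}\ \lesssim\ N_{\rm ifo}(\Omega)\ \lesssim\ n+(\rho^2+\kappa^{-1/3})\kappa^3 .$$

For $n\ge\kappa^2$, this is the same characterization as in Section 4. For smaller $n$, we obtain the tight order under an additional assumption on the domain.

### Domains containing a regular simplex

**Theorem 4.** *There is an absolute constant $a'$ with the following property. If $\Omega$ contains at least $\kappa^{13}$ points whose pairwise distances all equal $\delta D>0$, then for every $n\ge1$,*
$$n+\delta^{a'}\min\{\sqrt n,\kappa\}\,\kappa^2\ \lesssim\ N_{\rm ifo}(\Omega)\ \lesssim\ n+\min\{\sqrt n,\kappa\}\,\kappa^2 .$$

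All six domains of Corollary 1 satisfy the assumption with $\delta\ge1/2$ once $d\ge2\kappa^{13}$. One can use coordinate vectors, diagonal matrices or, for the cube, the rows of a Hadamard matrix. On these domains, the *ifo* complexity of SPIDER-FW is optimal for every $n\le\kappa^2$. The case $n=1$ shows that classical FW is optimal there too.

## 6. Comparison

Table 1 compares the bounds for expectation minimization.

| Result | Domain | Criterion | Averaged smoothness | *sfo* calls |
|---|---|---|---|---|
| Reddi et al. (2016) | every | FW-gap | no | $O(\epsilon^{-4})$ |
| Buzaglo & Kornowski (2026) | constructed | FW-gap | no | $\gtrsim\epsilon^{-4}$ |
| Arjevani et al. (2023) | $\mathbb R^d$ | gradient norm | yes | $\gtrsim\epsilon^{-3}$ |
| Yurtsever et al. (2019) | every | FW-gap | yes | $O(\epsilon^{-3})$ |
| **Theorem 1** | every | FW-gap | yes | $\gtrsim\rho^a\epsilon^{-3}$ |
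| **Theorem 2** | every, known | FW-gap | yes | $O((\rho^2+\epsilon^{1/3})\epsilon^{-3})$ |

*Table 1: Non-convex expectation minimization, with all problem constants equal to one.*

Yurtsever et al. (2019) ask whether conditional gradient sliding can improve on FW for non-convex problems. Our lower bounds allow free projections. On the domains where they are tight, they therefore rule out more than a constant-factor improvement in the number of gradients. They say nothing about the number of linear minimizations.

## 7. Concluding Remarks

For $\sigma\asymp LD$, the best possible saving over the $\epsilon^{-3}$ rate lies between two fixed powers of $1/\rho$, on every domain. The sharp dependence on the geometry remains open. So does the finite-sum complexity on general domains when $n<\kappa^2$.

## A. Preliminaries

By scaling, we assume $L=D=1$, so $\epsilon=1/\kappa$. Translate $\Omega$ so that it contains $0$ and a unit vector $e$. Then $\langle e,z\rangle\in[0,1]$ on $\Omega$. We use the coordinates
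$$x=z-\langle e,z\rangle e,\qquad t=8\langle e,z\rangle .$$
Let $\Omega'$ be the set of $x$-coordinates of $\Omega$, and let $\Omega_0=\Omega'/8\subset\Omega'$. Then
$$\Omega\supset\{0\}\times[0,8]\qquad\text{and}\qquad\Omega\supset\Omega_0\times[1,7].\tag{A.1}$$
For the second inclusion, note that $z/8+7se/8$ has coordinates $(x/8,\ t/8+7s)$, and let $s$ range over $[0,1]$.

**Lemma 1.** *If $\Omega$ contains $m$ points that are $s$-separated, then for every integer $k\ge1$ it contains $m^k$ points that are $(s/4)^k$-separated.*

*Proof.* Take the points $(1-s/4)z+(s/4)z'$, with $z$ in the original set and $z'$ in the set for $k$. Different choices of $z$ give distance at least $3s/4-s/4=s/2$. The same $z$ and different $z'$ give distance at least $(s/4)^{k+1}$. ∎

**Lemma 2.** *Let $r\le1$, and let $E$ be an affine subspace of dimension at most two.*

*(a) An $r$-separated set of diameter at most one has at most $25/r^2$ points within distance $r/4$ of $E$.*

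*(b) If $v,x\in E$, $\|v'-v\|\le1$ and $\operatorname{dist}(v',E)>r/4$, then $\operatorname{dist}(x,[v,v'])\ge r\|x-v\|/8$.*

*Proof.* (a) The projections onto $E$ are $r/2$-separated and lie in a disc of radius one. Comparing areas bounds their number by $(1+4/r)^2$.

(b) Consider $v+s(v'-v)$. If $s\le\|x-v\|/2$, its distance from $x$ is at least $\|x-v\|/2$. Otherwise its distance from $E$ is at least $sr/4\ge r\|x-v\|/8$. ∎

The next lemma is a form of the standard progress argument for randomly hidden chains. Fix a deterministic method with $N$ *ifo* calls. The *points* of a run are its $N$ query points and its output, which we place at time $N+1$.

Suppose that instances $f^0,\dots,f^M$ and sets $Z_0,\dots,Z_M$ are generated in steps. Step $l$ includes drawing a uniform subset $I_l\subset[n]$ of size $pn$, independently of the past. Call step $l$ *fresh* if every point $z$ of the run on $f^{l-1}$ has both of these properties:

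- $z\notin Z_l$;
- $f_i^l=f_i^{l-1}$ near $z$, unless $i\in I_l$ and $z\in Z_{l-1}$.

**Lemma 3.** *Let $N\le M/(16p)$. With probability at least $3/4$, either some step is not fresh or the output on $f^M$ lies outside $Z_M$.*

*Proof.* Let $T_l$ be the first time at which the run on $f^l$ has a point in $Z_l$, with $T_l=\infty$ if there is none. Put $s=\lfloor1/(8p)\rfloor$. Call step $l$ *slow* if $I_l$ misses the indices queried by the run on $f^{l-1}$ at times $T_{l-1},\dots,T_{l-1}+s-1$. A step fails to be slow with probability at most $sp\le1/8$. By Markov's inequality, more than $M/2$ steps are slow with probability at least $3/4$.

Suppose step $l$ is fresh. The runs on $f^{l-1}$ and $f^l$ then have the same points up to and including the first time, from $T_{l-1}$ on, at which an index in $I_l$ is queried. If there is no such time, all their points agree. None of the common points lies in $Z_l$. Hence $T_l\ge T_{l-1}+1$, and $T_l\ge T_{l-1}+s+1$ if the step is slow. If all steps are fresh and more than half are slow, then $T_M>1+M/(16p)\ge N+1$. ∎

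The last lemma records two standard bounds.

**Lemma 4.** *On every domain, $N_{\rm sfo}\ge\sigma^2/(64\epsilon^2)$ and $N_{\rm ifo}>n/2$.*

*Proof.* Take $f(z,\xi)=\xi\langle e,z\rangle$ with $\xi\sim\mathcal N(\pm4\epsilon,\sigma^2)$. At every point, the gaps for the two signs sum to $4\epsilon$. If both expected gaps are at most $\epsilon$, the two output laws have total variation distance at least $1/2$. Pinsker's inequality bounds this distance by $4\epsilon\sqrt N/\sigma$.

For finite sums, let one uniformly chosen component be $\pm8n\epsilon\langle e,z\rangle$, with a uniform sign, and let the others be zero. A method with at most $n/2$ calls misses that component with probability at least $1/2$. Its expected gap is therefore at least $2\epsilon$. ∎

## B. Construction of the Valley

Fix $r\le1$ and put $R=r^2/128$. Call a path $0=v_0,v_1,\dots,v_J$ in $\Omega_0$ *admissible* if, with $v_{-1}=0$,
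$$\operatorname{dist}\big(v_{j+1},\operatorname{aff}\{v_{i-1},v_i,v_j\}\big)>r/4\qquad(0\le i\le j<J).\tag{B.1}$$
Let $u_j$ be the unit vector along $v_j-v_{j-1}$, and set $u_0=u_{J+1}=0$. For $1\le j<J$, taking $i=j$ in (B.1) gives $\|u_j+u_{j+1}\|>r/4$. Hence
$$1+\langle u_j,u_{j+1}\rangle\ge4R\qquad(0\le j\le J).\tag{B.2}$$

### Rooms and corridors

Define the forward and backward targets
$$q^+_{2j}=v_j+Ru_{j+1},\qquad q^-_{2j}=v_j-Ru_j,$$
$$q^+_{2j-1}=v_j-\tfrac R2u_j,\qquad q^-_{2j-1}=v_{j-1}+\tfrac R2u_j .$$
They lie on the path, and hence in $\Omega_0$.

The room $C_{2j}$ is the closed ball of radius $R$ around $v_j$. The corridor $C_{2j-1}$ is the closed $R^3$-neighborhood of its axis $[q^-_{2j-1},q^+_{2j-1}]$. Let $U_k$ be the closed $R^6$-neighborhood of $C_k$. Sets with indices outside $\{0,\dots,2J\}$ are empty. By construction, $q_k^+\in C_k\cap C_{k+1}$ for $k<2J$.

**Lemma 5.** *For an admissible path, $U_k\cap U_l=\emptyset$ whenever $|k-l|\ge2$. If $k<2J$ and $x\in U_k\setminus C_{k+1}$, then*
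$$\|q_k^+-x\|^2\ge R^6.\tag{B.3}$$
*If in addition $x\in U_{k+1}$, then*
$$\langle q_{k+1}^+-x,\ q_k^+-x\rangle\ge R^6.\tag{B.4}$$
*The same inequalities hold for $q^-$ with the order of the indices reversed.*

*Proof.* By (B.1), each vertex is more than $r/4$ from all earlier vertices and all segments between consecutive earlier vertices. By Lemma 2(b), each segment is then at least $r^2/32=4R$ from all earlier vertices and segments not incident to it. The same lemma puts the axes of consecutive corridors at distance at least $rR/16>4R^3$. These facts give the disjointness.

The ball of radius $R^3$ around $q_k^+$ lies in $C_{k+1}$, which gives (B.3).

For (B.4), first let $k=2j$ and write $q=q_k^+$. Then
$$2R\langle q-x,u_{j+1}\rangle=\|q-x\|^2+R^2-\|x-v_j\|^2\ge R^6-3R^7\ge0 .$$
Since $q_{k+1}^+-q$ is a positive multiple of $u_{j+1}$, (B.4) follows from (B.3).

Now let $k=2j-1$. The point $x$ is within $2R^3$ of the corridor axis, and $R<\|x-v_j\|\le R+R^6$. Hence $x$ is within $5R^3$ of $v_j-Ru_j$. Seen from that point, the two targets are at $R(u_j+u_{j+1})$ and $Ru_j/2$. By (B.2),
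$$\langle q_{k+1}^+-x,\ q_k^+-x\rangle\ge 2R^3-5R^3\cdot\tfrac52R\ge R^6 .$$
These two computations are unchanged when the path is reversed. ∎

### Walls and slopes

Let $\theta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Its derivative is Lipschitz, and
$$0\le\theta'\le\tfrac32,\qquad 2s\,\theta'(s)\ge\theta(s)(1-\theta(s)).\tag{B.5}$$
Define
$$\chi_k(x)=1-\theta\big(\operatorname{dist}(x,C_k)^2/R^{12}\big),$$
with $\chi_k=0$ for indices outside $\{0,\dots,2J\}$. Further define
$$g_k^+=k+1-\|x-q_k^+\|^2,\qquad g_k^-=2J-k+1-\|x-q_k^-\|^2,$$
$$A=1-\prod_k(1-\chi_k),\qquad S^\pm=\sum_k g_k^\pm\,\chi_k(1-\chi_{k\pm1}).$$
The function $A$ is a smooth indicator of the valley. The functions $S^+$ and $S^-$ measure forward and backward progress. On $\Omega'$, we have $0\le g_k^\pm\le g_{k\pm1}^\pm$ whenever both are defined.

**Lemma 6.** *For each sign and each $x\in\Omega'$, there is $q^\pm(x)\in\Omega_0$ with the following properties, where a dot denotes the derivative at $x$ in the direction $q^\pm(x)-x$:*

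- *$\dot A\ge A(1-A)$;*
- *$\dot S^+\ge2R^6A$ if $\|x-v_J\|\ge R^3$, and $\dot S^-\ge2R^6A$ if $\|x\|\ge R^3$;*
- *$q^-(x)=0$ if $\|x\|\le R/4$.*

*Proof.* We treat the sign $+$, as the other is symmetric. If $x$ lies in no $U_k$, then $A$ and $S^\pm$ vanish near $x$ and any target works.

Otherwise let $k$ be the smallest index with $x\in U_k\setminus C_{k+1}$, and take $q^+(x)=q_k^+$. If $x\in U_{k-1}$, then $x\in C_k$, so $1-\chi_k$ and its gradient vanish at $x$. By Lemma 5, the following identities thus hold to first order at $x$:
$$A=\chi_k(1-\chi_{k+1})+\chi_{k+1},\qquad S^+=g_k^+\chi_k(1-\chi_{k+1})+g_{k+1}^+\chi_{k+1}.$$
Terms with index $k+1$ are absent if $k=2J$.

For a closed convex set $C$ containing $q$, the derivative of $\operatorname{dist}(\cdot,C)^2$ along $q-x$ is at most $-2\operatorname{dist}(x,C)^2$. By (B.5), $\dot\chi_l\ge\chi_l(1-\chi_l)$ for $l=k,k+1$. Therefore
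$$\dot A\ge(\chi_k+\chi_{k+1})(1-A)\ge A(1-A).$$
Next,
$$\dot S^+=\dot g_k^+\chi_k(1-\chi_{k+1})+\dot g_{k+1}^+\chi_{k+1}+g_k^+(1-\chi_{k+1})\dot\chi_k+(g_{k+1}^+-g_k^+\chi_k)\dot\chi_{k+1}.\tag{B.6}$$
The last two terms are non-negative. The first two sum to at least $2R^6A$, by (B.3) and (B.4) when $k<2J$, and by $\|x-v_J\|\ge R^3$ when $k=2J$.

Finally, a point with $\|x\|\le R/4$ lies in no $U_k$ other than $U_0$. Its backward target is $q_0^-=0$. ∎

### The objective

Define
$$W(x)=1-\theta(16\|x\|^2/R^2),\qquad \omega(t)=\theta(t-4),$$
$$\beta(t)=(1+2t)\,\theta(4-t),\qquad \alpha(t)=16\int_0^t\theta(s-2)\,\theta(6-s)\,ds .$$
For a slope parameter $h>0$, set
$$F_0=t+(1-t)_+^2\|x\|^2-\beta(t)W(x)-\alpha(t)A(x),$$
$$F=F_0-h\big[\omega(t)S^+(x)+(1-\omega(t))S^-(x)\big].\tag{B.7}$$

On $\Omega'$, each $\nabla\chi_k$ has norm $O(R^{-12})$ and Lipschitz constant $O(R^{-24})$. Every point lies in at most two of the sets $U_k$. Hence the norm and the Lipschitz constant of $\nabla F_0$ are $O(R^{-24})$, and those of $\nabla(F-F_0)$ are $O(hJR^{-24})$.

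**Lemma 7.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If the path is admissible, $J\ge1$ and $hJ\le c_0R^{26}$, then $\mathcal G(z)\ge hR^6$ for every $z=(x,t)\in\Omega$ with $x\notin U_{2J}$.*

*Proof.* Let $\mathcal G_0$ be the gap of $F_0$. Since $|\mathcal G-\mathcal G_0|\lesssim c_0R^2$, a small $c_0$ settles every case in which $\mathcal G_0\gtrsim R^2$. Write $\zeta=\partial_tF_0$. By (B.5), $\langle\nabla W,-x\rangle\ge W(1-W)$. Also, $W<1/8$ implies $\|x\|^2>R^2/32$, and $W>0$ implies $A=1$.

**Case $t\le2$.** Here $\alpha=0$, $\beta\ge1$ and $\zeta=1-2(1-t)_+\|x\|^2-2W$. Comparing $z$ with the feasible points $(0,0)$ and $(0,8)$ gives
$$\mathcal G_0\ge2(1-t)_+^2\|x\|^2+W(1-W)+\max\{t\zeta,-6\zeta\}.$$
All three terms are non-negative, and one of them is large:

- If $W\ge3/4$, then $\zeta\le-1/2$.
- If $1/8\le W\le3/4$, then $W(1-W)\ge7/64$.
- If $W<1/8$ and $t\le3/4$, the first term is at least $R^2/256$.
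- If $W<1/8$ and $t>3/4$, then $t\zeta\ge3/16$.

**Case $t>2$.** Here $\zeta=1-\beta'W-\alpha'A$, which equals $1$ for $t\ge6$. By (A.1), the point $(q^-(x),\,t-\operatorname{sign}\zeta)$ is feasible. Lemma 6 gives
$$\mathcal G_0\ge\beta W(1-W)+\alpha A(1-A)+|\zeta| .$$

Suppose first that $A\le31/32$, so $W=0$. If $\alpha'A\le1/2$, then $\zeta\ge1/2$. Otherwise $A\ge1/32$ and $\alpha'\ge1/2$. The latter forces $t\ge2.1$, so $\alpha A(1-A)\gtrsim1$.

Suppose now that $A>31/32$.

- If $3\le t\le5$, then $\alpha'=16$ and $\beta'\ge-27/2$, so $\zeta\le-1$.
- If $t\ge6$, then $\zeta=1$.
- If $2<t<3$ and $W\ge1/8$, then $\zeta\le-1/2$ or $\beta W(1-W)\ge7/64$.

Two situations remain, and in these we work with $F$ itself.

*The rim: $2<t<3$ and $W<1/8$.* Here $\omega=0$ and $\|x\|\ge R^3$. Comparing with $(q^-(x),t)$ gives
$$\mathcal G\ge\beta\dot W+\alpha\dot A+h\dot S^-\ge hR^6 .$$

*The floor: $5<t<6$.* Here $\beta=0$ and $\omega=1$. Comparing with $(q^+(x),t)$ gives
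$$\mathcal G\ge\alpha\dot A+h\dot S^+\ge hR^6 . \qquad∎$$

## C. Proofs for General Domains

### Proof for Theorem 1 and the lower bound in Theorem 3

We show that $N_{\rm ifo}\gtrsim\rho^{2320}\kappa\min\{n,\kappa^2\}$, using instances with variance at most one. Together with Lemma 4, this gives the lower bound in Theorem 3. Taking $n=\lceil\kappa^2\rceil$ and a uniform index $\xi$ gives Theorem 1, because an *ifo* call simulates an *sfo* call.

**Packing.** Put $s=(\rho/4)^{10}$. By Lemma 1, $\Omega$ contains at least $\kappa^{10}$ points that are $s$-separated. For at least an $s/3$ fraction of them, $\langle e,z\rangle$ lies in a common interval of length $s/2$. Their $x$-coordinates are $s/2$-separated. Thus $\Omega_0$ contains an $r$-separated set $V$ with
$$r=s/16,\qquad |V|\ge r\kappa^{10}.$$
In particular, $R\asymp\rho^{20}$.

**Parameters.** For a small absolute constant $c_1$, set
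$$\lambda=c_1R^{24},\qquad h=\frac{4\epsilon}{\lambda R^6},\qquad J=\Big\lfloor\frac{c_0R^{26}}h\Big\rfloor,\qquad p=\frac{\lceil nh^2\rceil}n .$$
If $J=0$, then $R^{56}\kappa\lesssim1$, and both lower bounds follow from Lemma 4. So assume $J\ge1$. Then $\epsilon\le h\le r$, $J\le\kappa$, and
$$R^{116}\kappa\min\{n,\kappa^2\}\lesssim J/p\le\kappa^3 .$$
It suffices to show that every method with $N\le J/(16p)$ calls fails.

**Components.** The part of the slope in room $j$ that depends on the exit is
$$H_{j+1}=h\,\omega\,\chi_{2j}(1-\chi_{2j+1})\big(\|x-v_j\|^2-\|x-q_{2j}^+\|^2\big).$$
Given subsets $I_j\subset[n]$ of size $pn$, define
$$f_i=\lambda\Big[F+\sum_{j=1}^J\Big(1-\frac{\mathbf 1\{i\in I_j\}}p\Big)H_j\Big].$$
The average of these components is $\lambda F$.

For an admissible path, the functions $H_j$ have disjoint supports. Their gradients have norm and Lipschitz constant $O(hR^{-24})$. Each coefficient of $H_j$ has mean square at most $1/p\le h^{-2}$. The averaged Lipschitz constant, the standard deviation of the gradient, and the range of $\lambda F$ are therefore all $O(c_1)$. We choose $c_1$ so that they are at most one.

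**Hiding.** Fix the random seed of the method. At step $j$, draw $v_j$ uniformly from $V$, and draw $I_j$ uniformly and independently. Let $f^j$ be the instance for the path truncated at $v_j$. That is, set $u_{j+1}=0$, omit all later pieces and all $H_l$ with $l>j$, and keep the constant $J$ in $g_k^-$. Let $Z_j=\{z:x\in U_{2j}\}$.

Call $v_{j+1}$ *forbidden* if it violates (B.1), or if it is within $r/4$ of $\operatorname{aff}\{v_j,x\}$ for some point $(x,t)$ of the run on $f^j$. After a forbidden draw, we stop changing the instance.

Each step involves at most $J+N+1\le3\kappa^3$ subspaces. By Lemma 2(a), the probability of any forbidden draw is at most
$$\frac{\kappa\cdot3\kappa^3\cdot25}{r^3\kappa^{10}}\le\frac{75}{\kappa^3}<\frac14 .$$

Suppose no draw is forbidden, and let $(x,t)$ be a point of the run on $f^j$. Then $\|x-v_{j+1}\|>r/4$, so $x\notin U_{2j+2}$. If $\|x-v_j\|\le R/4$, the distance from $x$ to the new corridor axis is at least $R/4$. Otherwise this distance is at least $rR/32>2R^3$, by Lemma 2(b). In both cases $x\notin U_{2j+1}$. Consequently, near this point,
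$$f_i^{j+1}-f_i^j=-\lambda\,\mathbf 1\{i\in I_{j+1}\}\,H_{j+1}/p .$$
Since $H_{j+1}$ is supported in $Z_j$, every step is fresh.

By Lemma 3, with probability at least $1/2$ the path is admissible and the output lies outside $Z_J$. Averaging over the seed, some fixed admissible instance has its output outside $Z_J$ with probability at least $1/2$. By Lemma 7, the expected gap on that instance is at least $\lambda hR^6/2=2\epsilon$. ∎

### Proof for Theorem 2 and the upper bound in Theorem 3

**Control variate.** Compute a vector $g$ with $\mathbb E\|g-\nabla F(0)\|\le\epsilon/2$. This takes $O(1+\sigma^2/\epsilon^2)$ *sfo* calls or $n$ *ifo* calls. Condition on $g$, and set
$$\tilde F(z)=F(z)+\langle g-\nabla F(0),z\rangle .$$
The gaps of $F$ and $\tilde F$ differ by at most $\|g-\nabla F(0)\|$. Moreover,
$$G(z,\xi)=g+\nabla f(z,\xi)-\nabla f(0,\xi)$$
is unbiased for $\nabla\tilde F(z)$, with $\mathbb E\|G(z,\xi)-g\|^2\le1$. It remains to reach expected gap $\epsilon/2$ for $\tilde F$.

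**Warm start.** Take a maximal set $Y\subset\Omega$ whose pairwise distances exceed $\rho$. It is a $\rho$-net, and $|Y|\le\kappa$.

For each $y\in Y$, use $b=\lceil\kappa^{5/3}\rceil$ independent samples to form two averages. Let $g_y$ be the average of $G(y,\xi)$. Let $a_y$ be the average of $\langle G(sy,\xi),y\rangle$, with $s$ uniform on $[0,1]$. They estimate $\nabla\tilde F(y)$ and $\tilde F(y)-\tilde F(0)$ with mean square error at most $1/b$. The sum $\Delta$ of the two largest errors over $Y$ thus satisfies
$$\mathbb E\Delta\le2\sqrt{|Y|/b}\le2\kappa^{-1/3}.$$

Minimize $a_y+\langle g_y,z-y\rangle$ over $y\in Y$ and $z\in\Omega$ with $\|z-y\|\le\rho$, and call the minimizing point $z^1$. Each of these models is within $\rho^2/2+\Delta$ of $\tilde F(z)-\tilde F(0)$. Hence
$$\mathbb E\tilde F(z^1)-\min_\Omega\tilde F\le\mathcal E:=\rho^2+4\kappa^{-1/3}.$$

**SPIDER-FW.** Put $\eta=\epsilon/6$ and $K=\lceil1/\eta\rceil$. Every $K$ steps, starting with the first, let $g^k$ be an average of $K^2$ copies of $G(z^k,\xi)$. At the other steps, add to $g^{k-1}$ an average of $K$ copies of $\nabla f(z^k,\xi)-\nabla f(z^{k-1},\xi)$. Update
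$$z^{k+1}=z^k+\eta(w^k-z^k),\qquad w^k\in\arg\min_{w\in\Omega}\langle g^k,w\rangle .$$
Within an epoch the errors form a martingale, so
$$\mathbb E\|g^k-\nabla\tilde F(z^k)\|^2\le K^{-2}+\eta^2\le2\eta^2 .$$
Writing $\tilde{\mathcal G}$ for the gap of $\tilde F$, smoothness gives
$$\tilde F(z^{k+1})\le\tilde F(z^k)-\eta\,\tilde{\mathcal G}(z^k)+\eta\|g^k-\nabla\tilde F(z^k)\|+\eta^2/2 .$$
After $T=\lceil\mathcal E/\eta^2\rceil$ steps, a uniformly chosen iterate has expected gap at most $\mathcal E/(\eta T)+2\eta\le\epsilon/2$.

The last two stages cost $O(\kappa b+TK+K^2)=O((\rho^2+\kappa^{-1/3})\kappa^3)$ calls. ∎

### Proof for Corollary 1

The two-sided bound follows from Theorems 1 and 2 and from $\rho\ge1/\kappa$.

The simplex and the $\ell_1$-ball contain $d$ points at mutual distance $\gtrsim D$. The other four domains contain $e^{c_2d}$ such points, for an absolute $c_2>0$. To see this, take unit vectors $u\in\{\pm d^{-1/2}\}^d$ with pairwise inner products in $[-1/2,1/2]$. Exponentially many exist by Hoeffding's inequality. Then use $u$, $\sqrt d\,u$ or $uu^\top$. Under the stated conditions, Lemma 1 with bounded $k$ keeps $\rho$ away from zero.

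Conversely, suppose the relevant ratio tends to zero along a subsequence. For the ball and the cube, comparing volumes gives $\rho\le3\kappa^{-1/d}\to0$.

Each remaining domain is the convex hull of a set of unit-norm atoms. By Maurey's sampling argument, every point is within $k^{-1/2}$ of an average of $k$ atoms. The two vector domains have at most $2d$ atoms. For the matrix domains, the atoms have a $k^{-1/2}$-net of size $e^{O(d\log(2k))}$. For each fixed $k$, the domain is thus eventually covered by fewer than $\kappa$ balls of radius $2k^{-1/2}$. Hence $\rho\to0$. ∎

## D. Proofs for Domains Containing a Simplex

### Proof for Theorem 4

**Upper bound.** One exact FW step of length one costs $n$ calls. By smoothness, it leaves suboptimality at most one. From there, SPIDER-FW needs $O(n+\sqrt n\,\kappa^2)$ calls (Yurtsever et al., 2019, Corollary 3). Theorem 3 gives the alternative bound $O(n+\kappa^3)$.

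For the lower bound, we place a chain of $m$ links in each room. The slope toward the exit appears only after most of the chain has been found.

**Coordinates.** Adding one ambient dimension if necessary, write the simplex vertices as $o+a_i$, where the $a_i$ are orthogonal and have norm $\delta/\sqrt2$. Split the $a_i$ into groups of three. In the span of each group, choose a unit vector $b$ orthogonal to $o$ and $e$. Choose its sign so that $\langle b,a_i\rangle\ge\delta/3$ for some member of the group.

These vectors $b$ are orthonormal. They define a linear map $P$ with $\|P\|\le1$, $Pe=0$ and $P\Omega\supset(\delta/3)\Sigma$. Here $\Sigma$ denotes the non-negative vectors with sum at most one, in the relevant dimension.

Now let $x$ be the first half of the coordinates of $Pz$. Let $y$ be the second half multiplied by $144/\delta$, and keep $t=8\langle e,z\rangle$. Put $r=\delta/48$ and $\Omega_0=r\Sigma$. As in (A.1), the image of $\Omega$ under $z\mapsto(x,y,t)$ contains
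$$\{0\}\times\{0\}\times[0,8]\qquad\text{and}\qquad\Omega_0\times3\Sigma\times[1,7].$$
This map has norm at most $1/R$. Each of $x$ and $y$ has at least $\kappa^{13}/7$ coordinates. Appendix B applies with $\Omega'$ the set of $x$-coordinates, and we let $V$ be the non-zero vertices of $\Omega_0$.

**Parameters.** Take $\lambda=c_1R^{26}$, and define $h$ and $J$ by the formulas of Appendix C. Put
$$m=2\Big\lfloor\frac1{2h\sqrt n}\Big\rfloor .$$
If $J=0$, then $R^{58}\kappa\lesssim1$ and Lemma 4 suffices. If $m<4$, then $\sqrt n\gtrsim R^{32}\kappa$, and Theorem 3 suffices because $\rho\ge\delta$. So assume $J\ge1$ and $m\ge4$.

**Objective.** Give each room $j<J$ its own coordinates $y_{j,1},\dots,y_{j,m}$. Define
$$\phi_{j,l}=\frac1m\,\theta(4my_{j,l-1}-1)\,\theta\Big(\frac{my_{j,l}+1}2\Big),\qquad \Pi_j=\sum_{l=1}^m\phi_{j,l},\qquad \Gamma_j=\theta(16\Pi_j-12).$$
For $l=1$, the first $\theta$-factor is replaced by one. Set $\Pi_J=\Gamma_J=0$.

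The partial derivatives of $\Pi_j$ are non-negative and $O(1)$. Each vanishes unless its coordinate has magnitude at most $1/m$. Consequently,
$$|\langle\nabla\Pi_j,y\rangle|\le\|\nabla\Pi_j\|_\infty\lesssim1.\tag{D.1}$$

In (B.7), add $\frac12\|\min\{y,0\}\|^2$ to $F$, and replace the forward weights by
$$g_k^+=\begin{cases}2k+1-\|x-q_k^+\|^2,&k\text{ odd},\\[2pt] 2k+\Pi_j+\Gamma_j\,(1-\|x-q_k^+\|^2),&k=2j.\end{cases}$$
These weights remain non-negative and non-decreasing in $k$.

**Gap.** We check that Lemma 7 still holds. The added term does not increase in any direction $\bar y-y$ with $\bar y\ge0$. Choose $\bar y=0$ in every case except the floor case with $x\in U_{2j}$ for some $j<J$. By (D.1), the earlier estimates then hold up to absolute constants.

In the remaining case, let $\bar y$ place weight two on a coordinate with the largest partial derivative of $\Pi_j$. Add weight one on the first coordinate with $my_{j,l}<1/2$, if there is one. Then $\bar y\in3\Sigma$, and (D.1) gives $\dot\Pi_j\ge\|\nabla\Pi_j\|_\infty$.

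If $g_{2j}^+$ does not occur in (B.6), the earlier estimate applies. If it does, Lemma 5 gives
$$\dot g_{2j}^+\ge\|\nabla\Pi_j\|_\infty+2R^6\,\Gamma_j .$$
There are three possibilities:

- If all $my_{j,l}\ge1/2$, then $\Pi_j\ge27/32$ and $\Gamma_j=1$.
- If the first smaller coordinate has $my_{j,l}\ge-1/2$, then $\|\nabla\Pi_j\|_\infty\ge9/16$.
- If it has $my_{j,l}<-1/2$, the added term contributes at least $1/(2m)\ge h/2$ to the gap.

In each case $\mathcal G\ge hR^6$.

**Components.** For $j<J$ and $l\le m/2$, draw a uniform index $i_{j,l}\in[n]$. Set
$$H_{j,l}=h\,\omega\,\chi_{2j}(1-\chi_{2j+1})\,\phi_{j,l},$$
$$f_i=\lambda\Big[F+\sum_{j<J}\ \sum_{l\le m/2}\big(1-n\,\mathbf 1\{i=i_{j,l}\}\big)H_{j,l}\Big].$$

Each coordinate occurs in at most two links. So $\nabla\Pi_j$ and $\nabla\Gamma_j$ have norm $O(\sqrt m)$ and Lipschitz constant $O(m)$. The coefficients $1-n\mathbf 1\{i=i_{j,l}\}$ have mean square at most $n$. Inserting them in the sum defining $\Pi_j$ therefore multiplies the bounds on its value, gradient and gradient differences by $O(\sqrt n)$, in root mean square over $i$.

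Since the rooms are disjoint, the averaged Lipschitz constant in $z$ is
$$O\big(\lambda R^{-26}(1+hJ+hm\sqrt n)\big)=O(c_1).$$
The range of $\lambda F$ is also $O(c_1)$. We choose $c_1$ so that both are at most one.

**Hiding.** We apply Lemma 3 with $p=1/n$, $M=Jm/2$ and $N\le Mn/16\le\kappa^3$. The steps are the pairs $(j,l)$ with $j<J$ and $l\le m/2$, in lexicographic order.

Step $(j,l)$ draws $i_{j,l}$ and a uniform position for the coordinate $y_{j,l}$. Step $(j,m/2)$ also draws the remaining coordinates of room $j$ and the vertex $v_{j+1}\in V$. Truncated instances omit everything not yet drawn. The initial set is $Z_0=\{x\in U_0\}$. The set for step $(j,l)$ is $\{y_{j,l}\ge1/(4m)\}$ if $l<m/2$, and $\{x\in U_{2j+2}\}$ if $l=m/2$.

Vertices are forbidden as in Appendix C. A coordinate is forbidden if it has already been used, or if it is at least $1/(4m)$ at some point of the run on the previous instance. Each point has at most $16m^2/R^2\le16\kappa^4$ such large coordinates, and we draw $Jm\le\kappa^2$ coordinates. The probability of any forbidden draw is therefore at most
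$$\frac{7\,(33\kappa^9+75\kappa^6)}{\kappa^{13}}<\frac14 .$$

Suppose no draw is forbidden, and consider a point of the run preceding step $(j,l)$. Near it, all links after $l$ in room $j$ vanish, as do the cutoffs of all later pieces. Hence $\Pi_j\le1/2$ and $\Gamma_j=0$ there. The step thus changes $f_i$ locally by
$$-\lambda n\,\mathbf 1\{i=i_{j,l}\}\,H_{j,l},$$
which is supported in the set of the preceding step. So every step is fresh.

As in Appendix C, some admissible instance has expected gap at least $2\epsilon$. Therefore
$$N_{\rm ifo}>\frac{Jmn}{32}\gtrsim R^{90}\sqrt n\,\kappa^2 .$$
Since $R\asymp\delta^2$, this bound and Lemma 4 complete the proof. ∎
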